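# EXPEDIENT AND MONOTONE LEARNING RULES: A SHORT PROOF BY MIXING ENVIRONMENTS

Claude

*Autonomous unpublished manuscript*

Börgers, Morales, and Sarin (2004) showed that absolutely expedient learning rules are modified versions of Cross' rule, that the monotone rules are the cross-negative ones, and that monotonicity implies absolute expediency. This paper gives a short, self-contained proof in their setting: finitely many strategies, payoffs in [0, 1], and a fixed, completely mixed initial strategy. The implication that originally had the most involved proof, from monotonicity to absolute expediency, is obtained directly from the definitions by mixing an environment with a truncated mirror image of itself. A second mixture replaces the perturbation arguments in the rest of the proof.

KEYWORDS: Absolute expediency, monotone learning, Cross' rule, mixtures of environments.

## 1. INTRODUCTION

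A DECISION MAKER WHO SEES only the payoff of the strategy she has just tried may still hope to do better next time, whatever the payoff distributions are. Her learning rule is *absolutely expedient* if, on average, it raises her expected payoff whenever there is room for improvement. It is *monotone* if it does the same for the probability of choosing a best strategy.

Börgers, Morales, and Sarin (2004), henceforth BMS, study these requirements with finitely many strategies, bounded payoffs, and a completely mixed initial strategy. Their main theorem, which consists of their Lemma 1 and Propositions 1–3, makes three assertions. First, either requirement makes a rule *unbiased*, and the unbiased rules are exactly certain affine modifications of the rule of Cross (1973). Second, either requirement makes a rule *own-positive*, and a rule is monotone if and only if it is *cross-negative*. Third, every monotone rule is absolutely expedient. I prove all three at full strength.

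In BMS the third assertion rests on the first two. It needs the functional form of the rule, the signs of the coefficients, and then an induction on the number of distinct expected payoffs. The main observation of this paper is that none of this is needed. By mixing the environment with one other environment, the strategies above any given payoff level can be made into the set of best strategies. Monotonicity then applies to them directly.

Mixing also shortens the other two assertions. BMS perturb environments separately to obtain unbiasedness (in two cases), own-positivity, and the signs of the cross effects. Here a single tie-breaking mixture is used, and it is the only limit taken. What remains is a short calculation, which I take from BMS.

Section 2 sets out the model. Section 3 proves that monotonicity implies absolute expediency. Sections 4 and 5 prove the first and second assertions. Section 6 gives an example, and Section 7 compares the proof with earlier work.

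## 2. MODEL

The strategy set is $S=\{1,\dots,n\}$, with $n\ge2$. Today's strategy is drawn from a fixed distribution $\sigma$ on $S$.

ASSUMPTION 1: *$\sigma_i>0$ for every $i\in S$.*

DEFINITION 1: An *environment* $E=(\mu_1,\dots,\mu_n)$ assigns to each strategy a Borel probability distribution of payoffs on $[0,1]$.

Let $\pi_i(E)$ be the mean of $\mu_i$, and let $S^*(E)$ be the set of strategies with the largest mean. Call $E$ *trivial* if $S^*(E)=S$. For $C\subseteq S$, let $E_C$ be the environment in which the strategies in $C$ pay 1 for sure and the others pay 0.

DEFINITION 2: A *learning rule* $L$ specifies a distribution $(L_i(j,x))_{i\in S}$ for tomorrow's strategy when strategy $j$ has paid $x$ today.

As is implicit in BMS, $L$ is measurable in $x$. Continuity is not assumed. The expected changes in the probability of a strategy, in the probability of a set, and in the expected payoff are

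$$
f_i(E)=\sum_j\sigma_j\int\bigl(L_i(j,x)-\sigma_i\bigr)\,d\mu_j(x),\qquad f_C=\sum_{i\in C}f_i,\qquad g=\sum_i\pi_if_i. \tag{1}
$$

The argument $E$ is dropped when it is clear.

The *mixture* $(1-\lambda)E+\lambda E'$, for $\lambda\in[0,1]$, gives strategy $i$ the distribution $(1-\lambda)\mu_i+\lambda\mu_i'$. Its means are $(1-\lambda)\pi_i(E)+\lambda\pi_i(E')$. Because probabilities sum to one and integrals are linear in the measure,

$$
f_S(E)=0, \tag{2}
$$

$$
f_C\bigl((1-\lambda)E+\lambda E'\bigr)=(1-\lambda)f_C(E)+\lambda f_C(E'). \tag{3}
$$

## 3. ABSOLUTE EXPEDIENCY AND MONOTONICITY

DEFINITION 3: A rule is *absolutely expedient* if $g>0$ in every nontrivial environment. It is *monotone* if $f_{S^*}>0$ in every nontrivial environment.

PROPOSITION 1: *Every monotone rule is absolutely expedient.*

PROOF: Let $E$ be nontrivial, with means $\pi_i$, and put $U(t)=\{i:\pi_i>t\}$. Fix a level $t$ between $\min_i\pi_i$ and $\max_i\pi_i$ that differs from every $\pi_i$. Then $U=U(t)$ is a nonempty proper subset of $S$.

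Let $E'$ be the environment in which strategy $i$ pays $\min\{1-\pi_i,\,1-t\}$ for sure. Its set of best strategies is $S\setminus U$. The mixture $M=\frac12E+\frac12E'$ has means $\frac12\min\{1,\,1+\pi_i-t\}$, so its set of best strategies is $U$. By (3), (2), and monotonicity in $M$ and $E'$,

$$
f_U(E)=2f_U(M)+f_{S\setminus U}(E')>0.
$$

Since $\pi_i$ is the length of $\{t\in[0,1]:i\in U(t)\}$,

$$
g(E)=\int_0^1 f_{U(t)}(E)\,dt.
$$

Between the smallest and the largest mean, the integrand is positive at all but finitely many points. Outside that interval it is zero, because $U(t)$ is $S$ or empty. Hence $g(E)>0$. *Q.E.D.*

REMARK 1: The proof uses nothing about the form of $f$ except (2) and (3). It also shows that a monotone rule improves the distribution of the chosen strategy's mean payoff in the sense of first-order stochastic dominance.

## 4. UNBIASEDNESS

DEFINITION 4: A rule is *unbiased* if $f_i=0$ for all $i$ in every trivial environment.

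The following lemma gives unbiasedness now, and the signs of the cross effects in Section 5.

LEMMA 1: *Let $i\in S^*(E)$. Then $f_i(E)\ge0$ if $L$ is monotone, or if $L$ is absolutely expedient and $E$ is trivial. In particular, a rule with either property is unbiased.*

PROOF: For $0<\varepsilon<1$, strategy $i$ is the only best strategy in $M=(1-\varepsilon)E+\varepsilon E_{\{i\}}$. If $L$ is monotone, then $f_i(M)>0$. If $E$ is trivial, every other mean in $M$ is exactly $\varepsilon$ below that of $i$. Then $g(M)=\varepsilon f_i(M)$ by (2), so absolute expediency also gives $f_i(M)>0$. Letting $\varepsilon\to0$ in (3) yields $f_i(E)\ge0$.

In a trivial environment this applies to every $i$, and (2) forces every $f_i$ to vanish. *Q.E.D.*

Write $\delta_{ij}=1$ if $i=j$, and $\delta_{ij}=0$ otherwise.

PROPOSITION 2: *A rule is unbiased if and only if there are numbers $A_{ji}$ and $B_{ji}$ such that, for all $i,j\in S$ and $x\in[0,1]$,*

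$$
L_i(j,x)=\sigma_i+(\delta_{ij}-\sigma_i)(A_{ji}+B_{ji}x), \tag{4}
$$

$$
A_{ii}=\sum_j\sigma_jA_{ji},\qquad B_{ii}=\sum_j\sigma_jB_{ji}. \tag{5}
$$

*For such a rule, in every environment,*

$$
f_i=\sigma_i\sum_j\sigma_jB_{ji}(\pi_i-\pi_j). \tag{6}
$$

PROOF: Let $L$ be unbiased. Start from the environment in which every strategy pays $x$ for sure. Replace the payoff of $j$ by a lottery that pays 1 with probability $x$ and 0 otherwise. Both environments are trivial, so $f_i$ does not change. By (1) and $\sigma_j>0$,

$$
L_i(j,x)=(1-x)L_i(j,0)+xL_i(j,1).
$$

Thus $L$ is affine in $x$. Since $\delta_{ij}-\sigma_i\ne0$, it has the form (4), with unique coefficients.

For any rule of the form (4), substitution into (1) gives

$$
\frac{f_i}{\sigma_i}=\Bigl(A_{ii}-\sum_j\sigma_jA_{ji}\Bigr)+\Bigl(B_{ii}-\sum_j\sigma_jB_{ji}\Bigr)\pi_i+\sum_j\sigma_jB_{ji}(\pi_i-\pi_j).
$$

In trivial environments the last sum is zero, and $\pi_i$ can be any number in $[0,1]$. So the rule is unbiased exactly when both large brackets vanish for every $i$. This is (5), and what is left of the display is (6). *Q.E.D.*

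Cross' rule is the case in which all $A_{ji}=0$ and all $B_{ji}=1$. Formula (6) is then the right-hand side of the replicator equation.

## 5. OWN AND CROSS EFFECTS

DEFINITION 5: A rule is *own-positive* if it satisfies (4) and (5) with $B_{ii}>0$ for all $i$. It is *cross-negative* if it satisfies (4) and (5) and:

(a) $B_{ji}\ge0$ whenever $j\ne i$;

(b) for every nonempty proper subset $C$ of $S$, some $i\in C$ and $j\notin C$ have $B_{ji}>0$.

PROPOSITION 3: (i) *Absolute expediency and monotonicity each imply own-positivity.* (ii) *Monotonicity is equivalent to cross-negativity.*

PROOF: Every rule in question satisfies (4)–(6), by Lemma 1, Proposition 2, and Definition 5.

(i) In $E_{\{i\}}$ we have $g=f_{S^*}=f_i=\sigma_i(1-\sigma_i)B_{ii}$, by (6) and (5). Either property makes this number positive.

(ii) For $j\ne i$, strategy $i$ is a best strategy in $E_{S\setminus\{j\}}$, and there (6) reads $f_i=\sigma_i\sigma_jB_{ji}$. By Lemma 1, a monotone rule therefore satisfies (a).

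It remains to show that, given (a), monotonicity is equivalent to (b). By (6),

$$
f_{S^*}=\sum_{i\in S^*}\sum_{j\notin S^*}\sigma_i\sigma_jB_{ji}(\pi_i-\pi_j).
$$

Every payoff difference here is positive. So $f_{S^*}>0$ if and only if $B_{ji}>0$ for some $i\in S^*$ and $j\notin S^*$. The sets $S^*$ of nontrivial environments are exactly the nonempty proper subsets $C$ of $S$, as the environments $E_C$ show. *Q.E.D.*

This completes the proof of the theorem. The remark and example that follow are supplements.

REMARK 2: For every unbiased rule,

$$
g=\tfrac12\sum_{i,j}\sigma_i\sigma_jB_{ji}(\pi_i-\pi_j)^2. \tag{7}
$$

To see this, apply (2) and (6) to the environment with sure payoffs $\pi_i^2$. This gives $\sum_{i,j}\sigma_i\sigma_jB_{ji}(\pi_i^2-\pi_j^2)=0$. Subtract half of this sum from $g=\sum_{i,j}\sigma_i\sigma_jB_{ji}\pi_i(\pi_i-\pi_j)$.

Hence a rule is absolutely expedient if and only if it satisfies (4) and (5) and the form in (7) is positive for every nonconstant $\pi\in[0,1]^n$. The characterization of absolute expediency by a quadratic form is due to Oyarzun (2014).

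## 6. AN EXAMPLE

The converse of Proposition 1 can fail. The following rule is based on Example 2 of BMS.

EXAMPLE 1: Let $n=3$, let $\sigma$ be uniform, and take

$$
A=0,\qquad B=\frac1{10}\begin{pmatrix}1&-1&3\\-1&1&3\\3&3&3\end{pmatrix}.
$$

Condition (5) holds. According as strategy 1, 2, or 3 was played, (4) adds to $\sigma$ the vector $\frac{x}{30}(2,1,-3)$, $\frac{x}{30}(1,2,-3)$, or $\frac{x}{30}(-3,-3,6)$. The result is always a probability vector, so this is a learning rule.

The rule is not monotone, because $B_{12}<0$. With $u=\pi_1-\pi_3$ and $v=\pi_2-\pi_3$, formula (7) gives

$$
90g=3u^2+3v^2-(u-v)^2=u^2+v^2+(u+v)^2.
$$

The rule is therefore absolutely expedient.

## 7. RELATED LITERATURE

Propositions 1–3 are results of BMS. Proposition 2 is their Proposition 1, together with their formula for the expected motion. Proposition 3 combines their Propositions 2 and 3(i). Given Proposition 3(ii), Proposition 1 is their Proposition 3(ii). The last sentence of Lemma 1 is their Lemma 1. Their separate results on best learning rules are not treated here.

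Several steps are also theirs: breaking a tie to obtain unbiasedness, comparing a sure payoff with a lottery, matching coefficients, and summing (6) over the best strategies. I have only condensed these steps.

Two things are different. The first is the proof of Proposition 1, which I have not seen elsewhere. BMS raise the lowest expected payoff to the next level, compute the effect on $g$ from the coefficients, determine its sign from cross-negativity, and proceed by induction. The mirror environment removes the induction, the computation, and the dependence on the characterization. The integral that closes the argument is the usual tail formula for a mean.

The second is Lemma 1. BMS shift probability away from a particular payoff in the support, and they need another construction when all payoffs equal 1. They later use a two-parameter perturbation to sign the cross effects. Mixing with a small weight, itself a standard device, treats all these cases at once and needs no attention to supports.

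The closest later work that I know is Oyarzun (2014). It writes the expected gain as a quadratic form in relative expected payoffs and characterizes absolute expediency through the matrix of that form. I rely on its abstract for this description, and I claim no novelty for Remark 2. Identity (7) is the familiar Dirichlet form calculation for Markov chains. It gives another route to Proposition 1, but only after unbiasedness, the affine representation, and cross-negativity have been established. The proof in Section 3 needs none of the three. Oyarzun and Sarin (2013) obtain related characterizations in which strategies are ranked by risk.

Absolute expediency goes back to Lakshmivarahan and Thathachar (1973). As BMS report, Narendra and Thathachar (1989, Chapter 6) prove that it is equivalent to monotonicity within a narrower class of rules, which are assumed from the outset to be affine in payoffs. The link between Cross' rule and the replicator dynamics is developed in Börgers and Sarin (1997).
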